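\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{A\arabic{condition}}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sp}{\mathbb S_+^{d-1}}
\newcommand{\Mo}{\mathcal M_+^{\circ}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathbbm 1}
\newcommand{\rmax}{\overline r}
\newcommand{\rmin}{\underline r}

\begin{document}

\title[Boundary regularity of stationary measures]
{Exact H\"older exponents at the boundary for stationary measures of products of non-negative random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

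\begin{abstract}
Consider products of i.i.d.\ allowable non-negative $d\times d$ matrices which become strictly positive with positive probability. Let $\nu$ be the stationary measure and $F(t)=\sup_f\nu\{x:\langle f,x\rangle\le t\}$, where $f$ runs over the non-negative unit vectors. With no moment assumption, we determine for which $\alpha$ the integrals $\int\langle f,x\rangle^{-\alpha}\nu(dx)$ are bounded in $f$. When the critical exponent $\alpha$ solves an equation of Kesten type, and under moment conditions, we prove that $|\log(F(t)/t^\alpha)|\le C(\log\frac1t)^{\theta_d}$ with an explicit $\theta_d<1$. Corrections of this form do occur: for every integer $h\ge2$ we construct a finitely supported law in dimension $3h-1$ for which $\log(F(t)/t^\alpha)$ has exact order $(\log\frac1t)^{1-1/h}$.
\end{abstract}

\subjclass[2020]{Primary 60B20, 60J05; Secondary 60F10, 15B48.}
\keywords{Products of random matrices; stationary measure; H\"older regularity; harmonic moments; Kesten's theorem.}

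\maketitle

\section{Introduction}

Throughout, $d\ge2$ and $g_1,g_2,\ldots$ are independent random $d\times d$ matrices with non-negative entries and common law $\mu$. We suppose that they have no zero row or column, and that some product $G_n=g_n\cdots g_1$ is strictly positive with positive probability. The limit theory of $G_n$ goes back to Furstenberg and Kesten \cite{FK60}, Kesten \cite{Kes73} and Hennion \cite{Hen97}. The directions $X_n^x=G_nx/|G_nx|$ form a Markov chain on $\Sp=\{x\ge0:|x|=1\}$ with a unique stationary measure $\nu$. Since
\[
\log\langle f,G_nx\rangle=\log|G_nx|+\log\langle f,X_n^x\rangle ,
\]
the passage from the norm of $G_n$ to its entries is governed by the mass of $\nu$ near the boundary of $\Sp$, that is, by
\[
F(t)=\sup_{f\in\Sp}\nu\{x:\langle f,x\rangle\le t\}.
\]

In their work on Berry--Esseen bounds and moderate deviations for the entries and the spectral radius, Xiao, Grama and Liu \cite[Proposition 3.3]{XGL20} proved that $F(t)\le Ct^\alpha$ for some $\alpha>0$. They obtained the same bound for the eigenmeasures $\nu_s$ of the transfer operators. They assume either a Furstenberg--Kesten condition on the columns, which is also used in \cite{XGL22}, or harmonic moments of all entries together with an exponential moment and non-arithmeticity. Both alternatives exclude zero entries. Cuny, Dedecker and Merlev\`ede \cite[Section 8]{CDM23} study the regularity of $\nu$ for allowable matrices under moment conditions. To our knowledge, the best exponent has not been identified in this setting.

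We ask how small $F(t)$ really is, and whether it obeys a power law. The natural model is the theorem of Kesten \cite{Kes73} and Goldie \cite{Gol91} on the equation $X\overset{d}{=}AX+B$, whose solution has a pure power tail. For triangular matrices, powers of a logarithm can appear \cite{DZ18}. It turns out that the exponent of $F$ behaves as this model suggests, but the correction to the power does not.

Let $H(g)$ be the ratio of the largest to the smallest row sum of $g$. When $\E H(g_1)^\alpha<\infty$, put
\[
k(\alpha)=\lim_{n\to\infty}\E\big[H(G_n)^\alpha;\ G_n\text{ has a zero entry}\big]^{1/n}.
\]
Our first result, Theorem \ref{Thm-moments}, needs no further hypothesis:
\begin{equation}\label{Intro-1}
\sup_{f\in\Sp}\int\frac{\nu(dx)}{\langle f,x\rangle^{\alpha}}<\infty
\quad\Longleftrightarrow\quad
\E H(g_1)^\alpha<\infty\ \text{ and }\ k(\alpha)<1 .
\end{equation}

Now suppose that $k(\alpha)=1$ and, for simplicity, that $\mu$ is finitely supported. Theorem \ref{Thm-tail} gives, for small $t$,
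\begin{equation}\label{Intro-2}
c\,t^\alpha\le F(t)\le t^\alpha\exp\Big\{C\big(\log\tfrac1t\big)^{\theta_d}\Big\},
\qquad \theta_d=1-\frac2{d^2+d+2}.
\end{equation}
Both \eqref{Intro-1} and \eqref{Intro-2} extend to the eigenmeasures $\nu_s$, $s\ge0$.

The last factor in \eqref{Intro-2} cannot be replaced by a power of $\log\frac1t$. For every integer $h\ge2$, Theorem \ref{Thm-example} provides a law with $h+1$ atoms in dimension $3h-1$ such that
\begin{equation}\label{Intro-3}
\log\frac{F(t)}{t^\alpha}\asymp\big(\log\tfrac1t\big)^{1-1/h}.
\end{equation}
Thus no exponent $\theta<1$ works in all dimensions. The case $h=2$ is already realised by three invertible $4\times4$ matrices.

The proof of \eqref{Intro-1} is short. It uses a standard drift inequality and uniform integrability. The lower bound in \eqref{Intro-2} comes from a stopping time argument. The main work lies in the upper bound and in the examples. The difficulty is that $H$ has a row sum in its denominator, so that negative moments must be controlled along products that never become strictly positive. We rank the idempotent zero patterns in $d(d+1)/2$ levels. At each level, Ramsey's theorem extracts from a product a bounded number of factors on which a supermultiplicative estimate is available. The examples are built from nested words that imitate this induction.

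The use of idempotents is borrowed from the theory of weighted automata; see Simon \cite{Sim90a}, Colcombet and Daviaud \cite{CD16}, and Jecker \cite{Jec21}, who gives a quadratic bound for chains of idempotent Boolean matrices. Fractional growth exponents are known in that theory for extremal words \cite{Sim90b,CDZ14}. For \eqref{Intro-3} one must control a sum over all words, so their entropy has to be bounded as well.

Finally, for invertible matrices, H\"older regularity with respect to all hyperplanes is a classical subject; see Guivarc'h and Raugi \cite{GR85} and Aoun and Guivarc'h \cite{AG17}. Rush \cite{Rus26} studies the optimal exponent for $\mathrm{SL}(2,\mathbb R)$. Our results concern only the hyperplanes $f^\perp$ with $f\ge0$, but they hold in every dimension and do not require invertibility.

\section{Main results}

\subsection{Notation and conditions}

A non-negative matrix $g=(g^{i,j})$ is \emph{allowable} if it has no zero row and no zero column. We write $\Mo$ for the set of strictly positive matrices, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Put $g\cdot x=gx/|gx|$ and $\one=(1,\ldots,1)^{\mathrm T}$. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

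\begin{condition}\label{A1}
The matrix $g_1$ is almost surely allowable, and $\PP(G_{n_0}\in\Mo)>0$ for some $n_0\ge1$.
\end{condition}

Let $I_\mu=\{s\ge0:\E\|g_1\|^s<\infty\}$. For $s\in I_\mu$ put $\kappa(s)=\lim_n(\E\|G_n\|^s)^{1/n}$, and let $\nu_s$ be a probability measure on $\Sp$ such that
\begin{equation}\label{eigen}
\E\int|g_1x|^s\varphi(g_1\cdot x)\,\nu_s(dx)=\kappa(s)\,\nu_s(\varphi)
\end{equation}
for all Borel functions $\varphi\ge0$. For the construction of these eigenmeasures see \cite{Kes73,BDGM14}; we use only \eqref{eigen}. Note that $0\in I_\mu$ and $\nu_0=\nu$. Set
\[
F_s(t)=\sup_{f\in\Sp}\nu_s\{x:\langle f,x\rangle\le t\}.
\]

For allowable $g$, let $m(g)$ be its smallest non-zero entry, and put
\[
\rmax(g)=\max_i(g\one)_i,\qquad \rmin(g)=\min_i(g\one)_i,\qquad H(g)=\rmax(g)/\rmin(g).
\]
In the notation of \cite{CDM23}, $H(g)=L(g^{\mathrm T})$. Let
\[
J_s=\big\{\alpha\ge0:\E[\|g_1\|^sH(g_1)^\alpha]<\infty\big\},
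\]
and for $\alpha\in J_s$ define
\[
u_n(\alpha)=\kappa(s)^{-n}\,\E\big[\rmax(G_n)^sH(G_n)^\alpha;\ G_n\notin\Mo\big].
\]
The functions $\rmax$ and $H$ are submultiplicative. Moreover, a product of allowable matrices with a factor in $\Mo$ belongs to $\Mo$. Hence $u_{n+l}\le u_nu_l$, and we may set
\begin{equation}\label{def-k}
k_s(\alpha)=\lim_{n\to\infty}u_n(\alpha)^{1/n}=\inf_{n\ge1}u_n(\alpha)^{1/n}.
\end{equation}
By H\"older's inequality $k_s$ is convex on $J_s$, and Lemma \ref{Lem-k0} shows that $k_s(0)<1$. So at most one number $\alpha$ satisfies the following condition.

\begin{condition}\label{A2}
The number $\alpha>0$ is an interior point of $J_s$, and $k_s(\alpha)=1$.
\end{condition}

Our last condition is a harmonic moment condition on the \emph{non-zero} entries. It holds for every $\alpha$ when $\mu$ is finitely supported.

\begin{condition}\label{A3}
$\E\big[\|g_1\|^{s+\alpha}m(g_1)^{-\alpha}\big]<\infty$.
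\end{condition}

\subsection{Harmonic moments}

\begin{theorem}\label{Thm-moments}
Assume \ref{A1}, and let $s\in I_\mu$ and $\alpha>0$. Then
\begin{equation}\label{harm}
\sup_{f\in\Sp}\int\langle f,x\rangle^{-\alpha}\,\nu_s(dx)<\infty
\end{equation}
if and only if $\alpha\in J_s$ and $k_s(\alpha)<1$.
\end{theorem}

\begin{corollary}\label{Cor}
Assume \ref{A1} and let $s\in I_\mu$. Then \eqref{harm} holds for some $\alpha>0$ if and only if $J_s\ne\{0\}$. If $g_1\in\Mo$ almost surely, then \eqref{harm} holds for a given $\alpha>0$ if and only if $\alpha\in J_s$.
\end{corollary}

By H\"older's inequality, the hypotheses of \cite[Proposition 3.3]{XGL20} imply $J_s\ne\{0\}$. Corollary \ref{Cor} therefore contains that result, and shows that its non-arithmeticity assumption is not needed.

\subsection{Bounds at the critical exponent}

Recall that $\theta_d=1-2/(d^2+d+2)$.

\begin{theorem}\label{Thm-tail}
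Let $s\in I_\mu$ and assume \ref{A1} and \ref{A2}.
\begin{enumerate}
\item We have $\lim_{t\to0}\log F_s(t)/\log t=\alpha$.
\item If \ref{A3} also holds, then for all small $t$,
\[
\Big|\log\frac{F_s(t)}{t^\alpha}\Big|\le C\big(\log\tfrac1t\big)^{\theta_d}.
\]
\item If $H(g_1)$ is bounded, then $F_s(t)\ge c\,t^\alpha$ for all small $t$.
\end{enumerate}
\end{theorem}

The theorem does not treat the case where the critical exponent for \eqref{harm} is the endpoint of $J_s$.

Part (2) rests on a dual description of the exponent. For a non-empty set $B\subset\{1,\ldots,d\}$, write
\[
Bg=\{j:g^{i,j}>0\text{ for some }i\in B\},\qquad r_B(g)=\max_{i\in B}(g\one)_i .
\]
For $1\le j\le d$, define
\[
Y_{j,B}(g)=(g^{j,j})^{s+\alpha}\,r_B(g)^{-\alpha}\,\ind_{\{Bg\subset B\}} .
\]

\begin{proposition}\label{Prop-dual}
Let $s\in I_\mu$ and $\alpha>0$, and assume \ref{A1} and \ref{A3}. The following are equivalent.
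\begin{enumerate}
\item[(i)] $k_s(\alpha)\le1$.
\item[(ii)] $\E Y_{j,B}(G_n)\le\kappa(s)^n$ for all $n$, $j$ and $B$.
\item[(iii)] There is $C$ such that $\E[\rmax(G_n)^sH(G_n)^\alpha]\le\kappa(s)^n\exp(Cn^{\theta_d})$ for all $n\ge1$.
\end{enumerate}
\end{proposition}

For example, let $d=2$ and $s=0$, and suppose that the diagonal entries of $g_1$ are positive. Then $G_n^{1,2}=0$ only if all factors are lower triangular, and in that case the diagonal entries multiply. The same holds with the indices exchanged, so (ii) reduces to
\[
\E\big[(g_1^{2,2}/g_1^{1,1})^\alpha;\,g_1^{1,2}=0\big]\le1
\quad\text{and}\quad
\E\big[(g_1^{1,1}/g_1^{2,2})^\alpha;\,g_1^{2,1}=0\big]\le1 .
\]

\subsection{Failure of the power law}

The bound in Theorem \ref{Thm-tail}(3) can be attained. If $\mu$ gives mass $\frac12$ to each of $\mathrm{diag}(1,3)$ and $\one\one^{\mathrm T}$, then $\nu$ gives mass $2^{-n-1}$ to the direction of $(1,3^n)$, so $F_0(t)\asymp t^{\log2/\log3}$. In general the behaviour is quite different.

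\begin{theorem}\label{Thm-example}
Let $h\ge2$ be an integer and let $\alpha>0$. In dimension $d=3h-1$ there is a law $\mu$ with $h+1$ atoms, satisfying \ref{A1}--\ref{A3} with $s=0$, such that for all small $t$,
\begin{equation}\label{example}
t^\alpha\exp\Big\{c\big(\log\tfrac1t\big)^{1-1/h}\Big\}\le F_0(t)\le t^\alpha\exp\Big\{C\big(\log\tfrac1t\big)^{1-1/h}\Big\}.
\end{equation}
For $h=2$, there is also such a law in dimension $4$ whose three atoms are invertible.
\end{theorem}

Hence, for $d=3h-1$, the best exponent in Theorem \ref{Thm-tail}(2) lies between $1-3/(d+1)$ and $\theta_d$. We do not know its exact value.

\section{Proofs of the harmonic moment criteria}

\subsection{Preliminary estimates}

In this section and the next, \ref{A1} holds and $s\in I_\mu$ is fixed. The functions $\rmin$ and $m$ are supermultiplicative. In particular $\kappa(s)\ge\E\,\rmin(g_1)^s>0$. Multiplying all matrices by a constant changes neither $\nu_s$ nor $k_s$, so we assume that $\kappa(s)=1$.

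We work with $\Pi_n=g_1\cdots g_n$, which has the law of $G_n$. Given $\alpha$, put
\[
W=\rmax^{\,s+\alpha}\,\rmin^{-\alpha},\qquad
W_0=W\,\ind_{\{g\notin\Mo\}},\qquad
\widehat W=\rmax^{\,s+\alpha}\,m^{-\alpha}.
\]
These three functions are submultiplicative. They satisfy $W_0\le W\le\widehat W$, and $u_n(\alpha)=\E W_0(\Pi_n)$. We set $u_0=1$.

For a non-zero vector $x\ge0$, let $H(x)=\max_ix_i/\min_ix_i\in[1,\infty]$, so that $H(g)=H(g\one)$. From $(\min_ix_i)\one\le x\le(\max_ix_i)\one$ we get, for $x\in\Sp$,
\begin{equation}\label{Hgx}
\frac{H(g)}{H(x)}\le H(gx)\le H(g)H(x),\qquad
\frac{\rmax(g)}{\sqrt d\,H(x)}\le|gx|\le\sqrt d\;\rmax(g).
\end{equation}
Let $\mathcal M_D$ be the set of matrices in $\Mo$ whose entries have all their ratios at most $D$. If $g\in\mathcal M_D$, then $H(gx)\le D$ for every $x\in\Sp$.

The minimum of $\langle f,x\rangle$ over $f\in\Sp$ equals $\min_ix_i$, and it is attained at one of the $d$ basis vectors. Hence \eqref{harm} is equivalent to $\nu_s(H^\alpha)<\infty$, and
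\begin{equation}\label{FH}
d^{-1}\nu_s(H\ge1/t)\le F_s(t)\le\nu_s\big(H\ge1/(\sqrt d\,t)\big).
\end{equation}

\begin{lemma}\label{Lem-stop}
There are constants $R_0,C$ such that, for every stopping time $T$ of $(g_n)$ and every non-decreasing function $\varphi\ge0$,
\[
\E\big[\rmax(\Pi_T)^s\varphi(H(\Pi_T)/R_0);\ T<\infty\big]\le C\,\nu_s(\varphi(H)).
\]
\end{lemma}

\begin{proof}
Iterating \eqref{eigen} $n_0$ times shows that $\nu_s(H<\infty)>0$. Choose $R_0$ with $\nu_s(H\le R_0)>0$. We may assume that $\varphi$ is bounded. By \eqref{eigen},
\[
\xi_n=\int|\Pi_nx|^s\varphi(H(\Pi_nx))\,\nu_s(dx)
\]
is a non-negative martingale. Therefore $\E[\xi_T;T<\infty]\le\nu_s(\varphi(H))$. Restrict the integral to $\{H\le R_0\}$ and apply \eqref{Hgx}.
\end{proof}

\begin{lemma}\label{Lem-k0}
We have $k_s(0)<1$.
\end{lemma}

\begin{proof}
Otherwise $u_n(0)\ge1$ for all $n$, by \eqref{def-k}. Choose $\varepsilon>0$ such that, with positive probability, all entries of $\Pi_{n_0}$ exceed $\varepsilon$. Let $n=(N+2)n_0$. For $1\le l\le N$, write $\Pi_n=UQV$, where $U$ has $ln_0$ factors and $Q$ has $n_0$ factors. Consider the event that $U,V\notin\Mo$ and all entries of $Q$ exceed $\varepsilon$.

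These $N$ events are disjoint, and on each of them $\rmax(\Pi_n)\ge\varepsilon\,\rmax(U)\rmax(V)$. By independence, $\E\,\rmax(\Pi_n)^s\ge cN$. For large $N$ this contradicts Lemma \ref{Lem-stop} with $T=n$ and $\varphi=1$.
\end{proof}

\subsection{Proof of Theorem \ref{Thm-moments} and Corollary \ref{Cor}}

\begin{proof}[Proof of Theorem \ref{Thm-moments}]
Suppose that $\alpha\in J_s$ and $k_s(\alpha)<1$. Choose $n$ with $d^{s/2}u_n(\alpha)<\frac12$. By dominated convergence, there is $D$ such that
\[
d^{s/2}\,\E[W(\Pi_n);\ \Pi_n\notin\mathcal M_D]\le\tfrac12 .
\]
For $A>0$, the function $\varphi=\min(H^\alpha,A)$ satisfies $\varphi(g\cdot x)\le H(g)^\alpha\varphi(x)$. Apply \eqref{eigen} $n$ times, and split the expectation according to whether $\Pi_n\in\mathcal M_D$. This gives
\[
\nu_s(\varphi)\le D^\alpha+\tfrac12\nu_s(\varphi).
\]
Letting $A\to\infty$, we obtain $\nu_s(H^\alpha)\le2D^\alpha$.

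Conversely, suppose that $\nu_s(H^\alpha)<\infty$. Apply Lemma \ref{Lem-stop} with $T=n$ and $\varphi(y)=y^\alpha\ind_{\{y>A\}}$. If $A$ is large, then
\[
\sup_n\E[W(\Pi_n);\ H(\Pi_n)>AR_0]\le\tfrac12 .
\]
The case $n=1$ shows that $\alpha\in J_s$. Moreover $u_n(\alpha)\le\frac12+(AR_0)^\alpha u_n(0)$, which is less than $1$ for large $n$ by Lemma \ref{Lem-k0}. By \eqref{def-k}, $k_s(\alpha)<1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor}]
Fix $n$ with $u_n(0)<1$. If $J_s\ne\{0\}$, dominated convergence gives $u_n(\alpha)<1$ for small $\alpha>0$. If $g_1\in\Mo$ almost surely, then $k_s=0$ on $J_s$. Both assertions now follow from Theorem \ref{Thm-moments}.
\end{proof}

\section{Proofs of the bounds at the critical exponent}

\subsection{Levels of idempotent patterns}

The \emph{pattern} $\pi(g)$ is the Boolean matrix that records the positive entries of $g$. It satisfies $\pi(gg')=\pi(g)\pi(g')$ for the Boolean product.

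Let $e$ be an allowable pattern with $e^2=e$. Its \emph{row supports} are the non-empty sets $\{i\}e$. Let $\mathcal F(e)$ be the family of row supports that are minimal for inclusion. If $j\in\{i\}e$, then $\{j\}e\subset\{i\}e$. Hence $\{j\}e=B$ whenever $j\in B\in\mathcal F(e)$. It follows that the members $B$ of $\mathcal F(e)$ are pairwise disjoint and satisfy $Be=B$.

Attach to $e$ the pair $(a,b)$, where $a$ is the number of members of $\mathcal F(e)$ and $b$ is the size of their union. There are $q_d=d(d+1)/2$ pairs with $1\le a\le b\le d$. List them by decreasing $a$ and, for equal $a$, by increasing $b$. The \emph{level} $\chi(e)\in\{1,\ldots,q_d\}$ is the position of the pair of $e$ in this list.

\begin{lemma}\label{Lem-level}
Let $e,e'$ be allowable idempotent patterns with $e'e=e'$. Then $\chi(e')\ge\chi(e)$, and equality implies $\mathcal F(e')=\mathcal F(e)$.
\end{lemma}

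\begin{proof}
Since $e'=e'e$, every row support of $e'$ is a union of row supports of $e$. So each of the disjoint members of $\mathcal F(e')$ contains a member of $\mathcal F(e)$. This gives $a'\le a$. If $a'=a$, these inclusions match the two families bijectively. Then $b'\ge b$, with equality only if the families coincide.
\end{proof}

\subsection{Proof of Proposition \ref{Prop-dual}}

The implication (iii)$\Rightarrow$(i) is immediate.

\begin{proof}[Proof of \textup{(i)}$\Rightarrow$\textup{(ii)}]
If $Bg\subset B$, then $r_B(gg')\le r_B(g)r_B(g')$. Also $(gg')^{j,j}\ge g^{j,j}(g')^{j,j}$. Thus $Y=Y_{j,B}$ is supermultiplicative, and
\[
\E Y(\Pi_n)\le\big(\E Y(\Pi_{ln})\big)^{1/l},\qquad l\ge1 .
\]
If $B$ is a proper subset, then $Y\le W_0$. Otherwise $Y\le\rmax^{\,s}$. Letting $l\to\infty$ gives $\E Y(\Pi_n)\le1$ in both cases.
\end{proof}

\begin{proof}[Proof of \textup{(ii)}$\Rightarrow$\textup{(iii)}]
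By the pattern of an interval in a sequence of matrices, we mean the pattern of the corresponding product. For $0\le q\le q_d$, let $\mathcal S_q$ be the set of finite sequences of allowable matrices in which no non-empty interval has an idempotent pattern of level greater than $q$. Put
\[
z_q(n)=\log^+\E\big[W(\Pi_n);\ (g_1,\ldots,g_n)\in\mathcal S_q\big].
\]
We shall prove that, for $1\le q\le q_d$ and integers $1\le L\le n$,
\begin{equation}\label{recursion}
z_q(n)\le C\Big(\log(n+1)+L+\frac nL\Big)+\frac nL\,z_{q-1}(L).
\end{equation}

This implies (iii). Indeed, by Ramsey's theorem, every sufficiently long sequence contains two adjacent intervals that have the same pattern as their union. That pattern is idempotent. So the sequences in $\mathcal S_0$ have bounded length, and $z_0$ is bounded. If $z_{q-1}(L)\le CL^{1-1/q}$, then the choice $L=\lfloor n^{q/(q+1)}\rfloor$ in \eqref{recursion} gives $z_q(n)\le Cn^{q/(q+1)}$. Finally, every sequence belongs to $\mathcal S_{q_d}$, and $q_d/(q_d+1)=\theta_d$.

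It remains to prove \eqref{recursion}. Fix a sequence $(g_1,\ldots,g_n)\in\mathcal S_q$.

\smallskip
\textit{Step 1: markers.}
Divide $\{1,\ldots,n\}$ into $\lfloor n/L\rfloor$ consecutive blocks of length $L$ and a shorter remainder. In each block that does not belong to $\mathcal S_{q-1}$, choose one interval whose pattern is idempotent of level $q$. Call these intervals \emph{markers}, and denote the pattern of a marker $x$ by $e_x$. For markers $x\le y$, let $U_{xy}$ be the product of the matrices that come after $x$, up to the end of $y$. In particular, $U_{xx}$ is the identity.

Cut $\Pi_n$ into segments at the right ends of the markers. The largest row sum of $\Pi_n$ is a sum of at most $d^{n/L+1}$ terms, each a product of one entry from every segment. Fix a largest term. It assigns an index $j_x\in\{1,\ldots,d\}$ to the right end of each marker $x$.

Say that $x$ is \emph{linked} to $y\ge x$ if $j_x=j_y$ and $BU_{xy}\subset B$ for all $B\in\mathcal F(e_x)$. Every marker is linked to itself.

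\smallskip
\textit{Step 2: there is $p_0=p_0(d)$ such that, among any $p_0$ markers, one is linked to a later one.}
Colour each pair $x<y$ by
\[
\big(e_x,\ e_y,\ j_x,\ j_y,\ e_x\pi(U_{xy})\big).
\]
The number of colours is bounded in terms of $d$. If $p_0$ is large, Ramsey's theorem gives markers $x<y<z$ whose three pairs have the same colour. Then $j_x=j_y$ and $e_x=e_y=:e$, and
\[
e\pi(U_{xy})=e\pi(U_{yz})=e\pi(U_{xz})=:e'.
\]
Since $U_{xy}$ ends with the marker $y$, we have $e'e=e'$. Hence
\[
e'e'=e'e\,\pi(U_{yz})=e'\pi(U_{yz})=e\pi(U_{xz})=e'.
\]
The idempotent $e'$ is the pattern of an interval of our sequence, so $\chi(e')\le q=\chi(e)$. By Lemma \ref{Lem-level}, $\mathcal F(e')=\mathcal F(e)$. For $B$ in this family,
\[
BU_{xy}=Be\,\pi(U_{xy})=Be'=B.
\]
Thus $x$ is linked to $y$.

\smallskip
\textit{Step 3: a factorisation.}
Let $x_1$ be the first marker, and let $y_1$ be the last marker to which $x_1$ is linked. Let $x_2$ be the first marker after $y_1$, and continue in this way until no marker remains. No $x_l$ is linked to a later $x_{l'}$, so the process stops after $p<p_0$ steps. We obtain
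\[
\Pi_n=V_0\,E_1U_1\,V_1\cdots E_pU_p\,V_p ,
\]
where $E_l$ is the product over $x_l$, $U_l=U_{x_ly_l}$, and the possibly empty products $V_l$ contain no marker.

Write $j_l=j_{x_l}=j_{y_l}$. By the choice of the indices in Step 1,
\[
\rmax(\Pi_n)\le d^{\,n/L+1}\prod_{l=0}^p\rmax(V_l)\prod_{l=1}^p\rmax(E_l)\,U_l^{j_l,j_l}.
\]
Every row support of $E_l$ contains a member of $\mathcal F(e_{x_l})$. Hence
\[
\rmin(E_lU_l)\ge m(E_l)\,r_{B_l}(U_l)
\]
for some $B_l\in\mathcal F(e_{x_l})$, and $B_lU_l\subset B_l$ because $x_l$ is linked to $y_l$. Since $\rmin$ is supermultiplicative, we conclude that
\begin{equation}\label{factor}
W(\Pi_n)\le C^{\,n/L}\prod_{l=0}^pW(V_l)\prod_{l=1}^p\widehat W(E_l)\,Y_{j_l,B_l}(U_l).
\end{equation}

\smallskip
\textit{Step 4: expectations.}
Each $V_l$ consists of complete blocks, all belonging to $\mathcal S_{q-1}$, and at most $2L$ further matrices. In \eqref{factor}, bound $W(V_l)$ by the product of $W\ind_{\mathcal S_{q-1}}$ over these blocks and of $W$ over the further matrices.

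Now sum the resulting bound over all deterministic choices of $p<p_0$, of the cut points, and of the $j_l$ and $B_l$, subject to each $E_l$ having at most $L$ factors. There are at most $C(n+1)^{3p_0}$ choices. For a fixed choice the factors are independent, and their expectations are bounded as follows.
\begin{itemize}
\item Each of the at most $n/L$ complete blocks contributes at most $e^{z_{q-1}(L)}$.
\item Each factor $Y_{j_l,B_l}(U_l)$ contributes at most $1$, by (ii).
\item The remaining factors involve at most $3p_0L$ matrices. By \ref{A3} and submultiplicativity, they contribute at most $C^L$.
\end{itemize}
This proves \eqref{recursion}.
\end{proof}

\subsection{Proof of Theorem \ref{Thm-tail}}

By \eqref{FH}, it suffices to estimate $\nu_s(H\ge R)$ for large $R$.

\begin{proof}[Upper bounds]
For $\alpha'<\alpha$, convexity and Lemma \ref{Lem-k0} give $k_s(\alpha')<1$. Theorem \ref{Thm-moments} and Markov's inequality then give $\nu_s(H\ge R)\le CR^{-\alpha'}$. This is the upper bound needed in (1).

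Now assume \ref{A3}. By Lemma \ref{Lem-k0} and dominated convergence, there are $n_1$ and $D$ with
\[
\E[\rmax(\Pi_{n_1})^s;\ \Pi_{n_1}\notin\mathcal M_D]\le\tfrac12 .
\]
Divide $\Pi_{ln_1}$ into $l$ blocks of length $n_1$. If one block $Q$ belongs to $\mathcal M_D$, write $\Pi_{ln_1}=UQV$. Then \eqref{Hgx} gives, for every $x\in\Sp$,
\[
H(\Pi_{ln_1}x)\le DH(U)\le D^2H(\Pi_{ln_1}).
\]
Consequently, by \eqref{eigen},
\[
\nu_s(H\ge R)\le d^{s/2}\Big(2^{-l}+(D^2/R)^\alpha\,\E W(\Pi_{ln_1})\Big).
\]
Take $l=\lceil\alpha\log_2R\rceil$ and apply Proposition \ref{Prop-dual}. This gives the upper bound in (2).
\end{proof}

\begin{proof}[Lower bounds]
We first show that every stopping time $\tau$ with $1\le\tau\le N$ satisfies
\begin{equation}\label{cut}
b:=\E W_0(\Pi_\tau)\ge1 .
\end{equation}
For $n>N$, submultiplicativity and independence give
\[
u_n(\alpha)\le\sum_{l=1}^N\E[W_0(\Pi_l);\tau=l]\,u_{n-l}(\alpha)\le b\max_{1\le l\le N}u_{n-l}(\alpha).
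\]
If $b<1$, then $u_n(\alpha)\to0$. But $k_s(\alpha)=1$ forces $u_n(\alpha)\ge1$ for all $n$. This proves \eqref{cut}.

Let $R\ge2$ and $T=\inf\{n\ge1:H(\Pi_n)>R\}$. By Lemma \ref{Lem-k0}, we can choose $N\asymp\log R$ with $R^\alpha u_N(0)\le\frac14$. Applying \eqref{cut} to $\tau=\min(T,N)$ gives
\[
\E[W_0(\Pi_T);\ T\le N]\ge\tfrac34 .
\]
Choose $K\ge1$ such that
\begin{equation}\label{overshoot}
\E[W(g_1);\ H(g_1)>K]\ \sum_{l=0}^{N-1}u_l(\alpha)\le\tfrac14 .
\end{equation}
The left side of \eqref{overshoot} bounds the contribution of the event $\{H(g_T)>K\}$ to the preceding expectation. Outside this event, $H(\Pi_T)\le KR$. Therefore, by Lemma \ref{Lem-stop},
\[
\tfrac12\le(KR)^\alpha\,\E[\rmax(\Pi_T)^s;\ T<\infty]\le C(KR)^\alpha\,\nu_s(H\ge R/R_0).
\]

It remains to see how small $K$ can be taken. If $H(g_1)$ is bounded, then $K$ can be constant, which proves (3). In general, \ref{A2} gives $\alpha+\varepsilon\in J_s$ for some $\varepsilon>0$. So the first factor in \eqref{overshoot} is at most $CK^{-\varepsilon}$, and we may take
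\[
K=C\Big(\sum_{l<N}u_l(\alpha)\Big)^{1/\varepsilon}.
\]
Since $k_s(\alpha)=1$, this is $R^{o(1)}$, which completes the proof of (1). Under \ref{A3}, Proposition \ref{Prop-dual} gives $K\le\exp\{C(\log R)^{\theta_d}\}$, which completes the proof of (2).
\end{proof}

\section{Proof of the failure of the power law}

This section proves Theorem \ref{Thm-example}. Fix $h\ge2$ and $\alpha>0$, and put $\theta=1-1/h$.

The matrices will be indexed by the letters $0,1,\ldots,h-1$. Each non-zero letter will be more likely than the letter $0$ by a constant factor. On the other hand, the smallest row sum of a product will be large unless the gaps between non-zero letters decrease in a nested way. This constraint leaves room for about $n^\theta$ non-zero letters in a word of length $n$.

\subsection{Combinatorial estimates}

For a word $w$, let $|w|$ be its length and $N(w)$ its number of non-zero letters. An \emph{$l$-word} is a possibly empty word whose letters are at most $l$. Let $f_l(w)$ be the number of letters before the first letter $l$ in $w$, or $|w|$ if there is none.

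Consider an occurrence of a letter $l\ge1$ in $w$. Let $v$ and $v'$ be the maximal $(l-1)$-words immediately before and after it. The \emph{defect} of this occurrence is
\begin{equation}\label{defect}
\big(|v'|+f_{l-1}(v')+1-|v|\big)_+ .
\end{equation}
Let $\psi(w)$ be the sum of all defects in $w$. For example, $0^{t_1}10^{t_2}\cdots10^{t_p}$ has $\psi=0$ exactly when $t_1>\cdots>t_p$.

\begin{lemma}\label{Lem-perfect}
There are words $w_k$, $k\ge1$, with $|w_k|\asymp k^h$ and $N(w_k)\asymp k^{h-1}$, such that $\psi(0^tw_k)=0$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Put $w_k^{(0)}=0^k$ and, for $l\ge1$,
\[
w_k^{(l)}=w_k^{(l-1)}\;l\;w_{k-1}^{(l-1)}\;l\;\cdots\;l\;w_0^{(l-1)} .
\]
By induction, $|w_k^{(l)}|\asymp k^{l+1}$ and $N(w_k^{(l)})\asymp k^l$ for $k,l\ge1$. Take $w_k=w_k^{(h-1)}$.

Each occurrence of $l\ge1$ in $w_k$ has $v=w_i^{(l-1)}$ and $v'=w_{i-1}^{(l-1)}$ for some $i\ge1$. For $l=1$ the defect is clearly zero. For $l\ge2$ we have
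\[
|v|-|v'|=|w_i^{(l-2)}|+1,\qquad f_{l-1}(v')=|w_{i-1}^{(l-2)}|\le|w_i^{(l-2)}|,
\]
so the defect is again zero. Adding zeros on the left leaves each $v'$ unchanged and can only lengthen $v$.
\end{proof}

We next bound the entropy of the words with small $\psi$. The non-zero letters divide $w$ into $N(w)+1$ possibly empty runs of zeros. Attach an integer $\Delta$ to each run as follows. If the run is preceded by the letter $1$, then $\Delta$ is its length minus the length of the previous run. Otherwise $\Delta$ is its length. Define
\[
\mathcal K(w)=\sum_{\text{runs}}\big(1+\log(1+|\Delta|)\big),
\]
so that $\mathcal K(w)>N(w)$. A word is determined by its non-zero letters and the integers $\Delta$. Hence, if $C_0=C_0(h)$ is large enough,
\begin{equation}\label{kraft}
\sum_we^{-C_0\mathcal K(w)}\le\sum_{p\ge1}\Big(he^{-C_0}\sum_{\Delta\in\mathbb Z}(1+|\Delta|)^{-C_0}\Big)^p<\infty .
\end{equation}

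\begin{lemma}\label{Lem-entropy}
There is $C_1=C_1(h)$ such that, for $1\le l\le h-1$, every $l$-word $w$ satisfies
\[
\mathcal K(w)\le C_1\Big(1+\psi(w)+\min\big\{f_l(w),\,|w|^{l/(l+1)}\big\}\Big).
\]
\end{lemma}

\begin{proof}
We use induction on $l$, and may assume that $w$ is non-empty.

Let $l=1$ and $w=0^{t_1}1\cdots10^{t_p}$, with defects $\delta_i=(t_{i+1}+1-t_i)_+$. For $u\ge0$, put $\phi(t)=\int_0^te^{-uy}dy$. If $t>t'\ge0$ are integers, then
\[
\max\{1,\ \log(1+t-t')\}\le ut+(t-t')e^{-ut}\le ut+\phi(t)-\phi(t').
\]
If instead $t_{i+1}\ge t_i$, then $1+\log(1+t_{i+1}-t_i)\le\delta_i$ and $\phi(t_{i+1})-\phi(t_i)\le\delta_i$. Thus, for every $i<p$,
\[
1+\log(1+|t_{i+1}-t_i|)\le2\big(ut_i+\phi(t_i)-\phi(t_{i+1})\big)+3\delta_i .
\]
The first run contributes at most $1+ut_1+\phi(t_1)$. Summing, we get
\[
\mathcal K(w)\le1+3u|w|+3\phi(t_1)+3\psi(w).
\]
Taking $u=0$ gives the bound with $f_1(w)=t_1$. Taking $u=|w|^{-1/2}$ and using $\phi\le1/u$ gives the bound with $|w|^{1/2}$.

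Now let $l\ge2$, and write $w=v_1\,l\,v_2\cdots l\,v_p$ with $(l-1)$-words $v_i$. Let $\delta_i$ be the defect of the $i$th letter $l$. Then
\[
\mathcal K(w)=\sum_i\mathcal K(v_i),\qquad \psi(w)=\sum_i\psi(v_i)+\sum_i\delta_i .
\]
By \eqref{defect}, $1+f_{l-1}(v_{i+1})\le\delta_i+|v_i|-|v_{i+1}|$. Sum this over $i\ge j$, and use $f_{l-1}(v_j)\le|v_j|$ and the induction hypothesis. This gives, for every $j$,
\begin{equation}\label{credit}
\sum_{i\ge j}\mathcal K(v_i)\le C\big(1+|v_j|+\psi(w)\big).
\end{equation}
The case $j=1$ is the bound with $f_l(w)=|v_1|$.

For the other bound, put $L=|w|^{l/(l+1)}$. Let $j$ be the first index with $|v_j|\le L$, or $j=p+1$ if there is none. By \eqref{credit}, the words $v_i$ with $i\ge j$ contribute at most $C(1+L+\psi(w))$. For $i<j$, the induction hypothesis gives
\[
\mathcal K(v_i)\le C\big(\psi(v_i)+|v_i|L^{-1/l}\big).
\]
These terms sum to at most $C(\psi(w)+L)$, since $|w|L^{-1/l}=L$.
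\end{proof}

\subsection{Construction of the matrices}

Put $\omega=2(1+4h)^\alpha$. Choose $\beta\ge2$ so large that
\begin{equation}\label{beta}
\omega\,\beta^{-\alpha/(2hC_1)}\le e^{-C_0}.
\end{equation}
Take $3h-2$ states: a state $o$, and states $a_l,b_l,c_l$ for $1\le l\le h-1$. For each letter $\sigma$ we define a matrix $A_\sigma$ on these states by listing its non-zero entries as weighted edges.

The \emph{restart edges} have weight $1$. They lead from every state to $o$, and from every state to each $a_l$ with $l\le\sigma$. The \emph{internal edges} are the following:
\[
\begin{array}{c|c|c}
\text{edge}&\text{present when}&\text{weight}\\ \hline
a_l\to a_l&\sigma<l&\beta^{-1}\\
a_l\to b_l&\sigma=l&\beta\\
b_l\to b_l&\sigma<l-1&\beta^{2}\\
b_l\to c_l&\sigma=l-1&\beta\\
c_l\to c_l&\sigma<l&\beta
\end{array}
\]
For $w=\sigma_1\cdots\sigma_n$, put $A_w=A_{\sigma_1}\cdots A_{\sigma_n}$. A row sum of $A_w$ is the total weight of the paths that start from the given state and read $w$. If $v,v'$ are $(l-1)$-words, there is a unique path of internal edges that starts from $a_l$ and reads $v\,l\,v'$. Its weight is
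\begin{equation}\label{excursion}
\beta^{\,|v'|+f_{l-1}(v')+1-|v|}.
\end{equation}

\begin{lemma}\label{Lem-rows}
\textup{(1)} Every word $w$ satisfies $\rmin(A_w)\ge1$. If $j\ge1$ and $w$ is a $j$-word, then $\rmin(A_jA_w)\ge\beta^{\psi(w)/(2h)}$.

\textup{(2)} If $\psi(w)=0$, then $\rmin(A_w)\le(1+4h)^{N(w)}$.
\end{lemma}

\begin{proof}
(1) The restart edges to $o$ give the first assertion. For the second, fix $1\le l\le j$. Number the occurrences of $l$ in $w$ from left to right, and keep those of one parity. In the word $jw$, each corresponding string $v\,l\,v'$ is preceded by a letter that is at least $l$. These strings, taken together with their preceding letters, are disjoint.

Start from any state. Before each retained string with positive defect, restart at $a_l$, and then follow the internal edges through the string. On all other letters, go to $o$. By \eqref{excursion}, the weight of this path is $\beta$ raised to the sum of the retained defects. For some choice of $l$ and of the parity, this sum is at least $\psi(w)/(2h)$.

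(2) We bound the row sum at $o$. An \emph{excursion} is a restart at some $a_l$ followed by zero or more internal edges. A path from $o$ is determined by its maximal excursions, and its weight is the product of their weights.

An excursion is determined by its starting position, which carries a non-zero letter, by $l$, and by its length. Fix the first two of these. As the length grows, the exponent of $\beta$ in the weight first decreases strictly from $0$, and may then increase strictly. By \eqref{excursion} and $\psi(w)=0$, it never becomes positive. So the weights sum to at most $2\sum_{i\ge0}\beta^{-i}\le4$. The row sum is therefore at most $(1+4(h-1))^{N(w)}$.
\end{proof}

Choose $\gamma\ge2\max_\sigma\rmax(A_\sigma)$ so large that
\[
p_*:=1-\big(1+(h-1)\omega\big)\gamma^{-\alpha}\ge\tfrac12 .
\]
Let $M_*$ be any strictly positive matrix of size $d=3h-1$, and set
\[
M_\sigma=\begin{pmatrix}A_\sigma&0\\ \one^{\mathrm T}&\gamma\end{pmatrix},\qquad
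\mu=\gamma^{-\alpha}\delta_{M_0}+\omega\gamma^{-\alpha}\sum_{\sigma=1}^{h-1}\delta_{M_\sigma}+p_*\,\delta_{M_*}.
\]
In each $M_\sigma$, the last row and the column of $o$ are strictly positive. Hence \ref{A1} holds, and \ref{A3} holds because the support is finite.

\subsection{Proof of Theorem \ref{Thm-example}}

Iterate the stationarity equation up to the first occurrence of $M_*$. This gives
\begin{equation}\label{series}
\nu(\varphi)=p_*\sum_w\omega^{N(w)}\gamma^{-\alpha|w|}\int\varphi(M_wM_*\cdot x)\,\nu(dx).
\end{equation}
The words of length at least $n$ have total mass at most $2^{-n}$ in this sum.

Since $\rmax(A_w)\le(\gamma/2)^{|w|}$, the last row sum of $M_w$ is the largest one, and it lies between $\gamma^{|w|}$ and $C\gamma^{|w|}$. By \eqref{Hgx}, uniformly in $w$ and $x$,
\begin{equation}\label{Hw}
H(M_wM_*x)\asymp\gamma^{|w|}/\rmin(A_w).
\end{equation}

\textit{Lower bound.}
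Given a large $R$, choose the largest $k$ with $\gamma^{|w_k|}\le R$, where $w_k$ is given by Lemma \ref{Lem-perfect}. Then $N:=N(w_k)\asymp(\log R)^\theta$. Let $n$ be the least integer with $\gamma^n\ge R(1+4h)^N$, and put $w=0^{n-|w_k|}w_k$.

By Lemma \ref{Lem-rows}(2) and \eqref{Hw}, we have $H(M_wM_*x)\ge cR$ for all $x$. Keeping only this word in \eqref{series}, we obtain
\begin{equation}\label{ex-low}
\nu(H\ge cR)\ge p_*\,\omega^N\gamma^{-\alpha n}\ge p_*(\gamma R)^{-\alpha}\,2^N .
\end{equation}

\textit{Upper bound.}
Now let $n=\lceil\alpha\log_2R\rceil$. By \eqref{series}, \eqref{Hw} and Markov's inequality,
\[
\nu(H\ge R)\le2^{-n}+CR^{-\alpha}Z_n,\qquad
Z_n=\sum_{|w|<n}\omega^{N(w)}\,\rmin(A_w)^{-\alpha}.
\]
Cut $w$ before each non-zero letter that exceeds all earlier letters. This writes $w$ as a run of zeros followed by pieces of the form $jv$, with $v$ a $j$-word. There is at most one such piece for each $1\le j\le h-1$. Supermultiplicativity of $\rmin$ and Lemma \ref{Lem-rows}(1) give
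\[
Z_n\le n\prod_{j=1}^{h-1}(1+\omega S_j),\qquad
S_j=\sum_{\substack{v\text{ a $j$-word}\\|v|\le n}}\omega^{N(v)}\beta^{-\alpha\psi(v)/(2h)}.
\]
In the last sum, Lemma \ref{Lem-entropy} gives $\psi(v)\ge\mathcal K(v)/C_1-1-n^\theta$. Using $N(v)\le\mathcal K(v)$, \eqref{beta} and \eqref{kraft}, we find
\[
S_j\le\beta^{\alpha(1+n^\theta)/(2h)}\sum_ve^{-C_0\mathcal K(v)}\le\exp(Cn^\theta).
\]
Hence $\nu(H\ge R)\le R^{-\alpha}\exp\{C(\log R)^\theta\}$. Together with \eqref{ex-low} and \eqref{FH}, this proves \eqref{example}.

It follows that $\nu(H^{\alpha'})<\infty$ exactly when $\alpha'<\alpha$. Here $J_0=[0,\infty)$, so the convex function $k_0$ is continuous at $\alpha$. Theorem \ref{Thm-moments} then gives $k_0(\alpha)=1$, which is \ref{A2}.

\textit{The four-dimensional example.}
Let $h=2$. The states $b_1$ and $c_1$ have the same outgoing edges, so they can be merged without changing path weights. We also double the weight of the edge $c_1\to o$ for the letter $1$. In the order $(o,a_1,c_1)$, this gives the invertible matrices
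\[
A_0=\begin{pmatrix}1&0&0\\1&\beta^{-1}&0\\1&0&\beta\end{pmatrix},\qquad
A_1=\begin{pmatrix}1&1&0\\1&1&\beta\\2&1&0\end{pmatrix}.
\]
Part (1) of Lemma \ref{Lem-rows} is unaffected, since weights have only increased. In part (2), the doubled edge is used at most once after each excursion. The bound obtained there therefore becomes $(1+8)^{N(w)}$, which equals $(1+4h)^{N(w)}$. The rest of the proof applies unchanged. Choosing $M_*$ invertible gives a law on three invertible $4\times4$ matrices. \qed

\end{document}
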